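# LARGE DEVIATION PROBABILITIES FOR MAXIMUM LIKELIHOOD ESTIMATORS OF MIXING DISTRIBUTIONS WITH A LIMITED NUMBER OF ATOMS

Claude

*Autonomous unpublished manuscript*

Pfanzagl showed that maximum likelihood estimators of a mixing distribution have exponentially small error probabilities on a convex sieve, however slowly the sieve grows. We ask what happens on the nonconvex sieve of all mixing distributions with at most $k_n$ atoms. For positive kernels that are continuous and vanish at infinity, and an identifiable target, $\liminf k_n/n>0$ suffices. This cannot be weakened in general.

For univariate normal location mixtures with known variance, the growth required depends on the tails of the sampling density. Any $k_n\to\infty$ suffices for sub-Gaussian tails. The exact threshold is $n^{(2-b)/(2+2b)}$ for tails $\exp(-|x|^b)$ with $0<b<2$, and $n/\log n$ for polynomial tails. For tails $\exp(-|x|^b)$ and $k_n\to\infty$ below the threshold, we prove a large deviation principle with speed $k_n^{1+b}n^{b/2}$. Its rate function is explicit, and is finite only at the target and at its best approximations with finitely many atoms.

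*Key words and phrases.* Maximum likelihood estimators, mixtures, sieves, number of components, large deviation principle.

## 1. The results.

Let H be a locally compact Hausdorff space with countable base. Let $p(\cdot,\eta)$, $\eta\in\mathrm H$, be positive probability densities on a measurable space $X$. We assume that each $p(x,\cdot)$ is continuous and vanishes at infinity. Write $\mathscr G$ for the set of sub-probability measures on H, with the (compact, metrizable) vague topology, and $\mathscr G_k$ for those supported by at most $k$ points. Put
$$p_\Gamma(x)=\int p(x,\eta)\,\Gamma(d\eta),\qquad \ell(\Gamma)=\sum_{\nu=1}^n\log p_\Gamma(x_\nu).$$
The observations $x_1,\dots,x_n$ are i.i.d. with law $P_0$, which need not be a mixture. The target $\Gamma_0$ is defined by the following condition.

(1.1) There is a nonzero $\Gamma_0\in\mathscr G$ with $P_0(p_\Gamma/p_{\Gamma_0})\le1$ for all $\Gamma\in\mathscr G$, and $p_\Gamma=p_{\Gamma_0}$ $P_0$-a.e. only if $\Gamma=\Gamma_0$.

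By the Lemma in Pfanzagl (1990), this is his condition (1.5). It holds if $P_0$ has density $p_{\Gamma_0}$ and $\Gamma_0$ is identifiable.

Given positive integers $k_n$, we consider measurable estimators such that, for a fixed $\gamma\in(0,1]$,
$$\Gamma^{(n)}\in\mathscr G_{k_n},\qquad \ell(\Gamma^{(n)})\ge\max_{\mathscr G_{k_n}}\ell+\log\gamma. \tag{1.2}$$
A sequence is called *exponentially small* if it is $O(e^{-cn})$ for some $c>0$. The property of interest is:

(1.3) For every neighborhood $V$ of $\Gamma_0$, $P_0^n\{\Gamma^{(n)}\notin V\}$ is exponentially small.

Suppose the atoms are confined to the first $k_n$ terms of a fixed dense sequence in H. This sieve is convex, and Pfanzagl's theorem gives (1.3) however slowly $k_n\uparrow\infty$. The sets $\mathscr G_k$ are larger, and they meet all his requirements on a sieve except convexity. How many atoms are needed for (1.3) once the atoms are allowed to move?

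**THEOREM 1.** *Assume* (1.1). *If* $\liminf k_n/n>0$, *then* (1.2) *implies* (1.3). *If* $\liminf k_n/n=0$, *there is a correctly specified normal location mixture for which no estimator sequence fulfilling* (1.2) *is consistent.*

Theorems 2 and 3 concern the *normal location model*: $X=\mathrm H=\mathbb R$, $p(x,\eta)=\varphi(x-\eta)$ with $\varphi$ the standard normal density, and $P_0$ has a Lebesgue density $p_0$. Here (1.1) holds whenever $P_0$ has a finite absolute moment of some positive order. Indeed, $\Gamma\to P_0(\log p_\Gamma)$ is upper semicontinuous and is finite at the Cauchy distribution. It therefore has a finite maximum, to which Pfanzagl's Lemma applies. Identifiability follows from the analyticity of $p_\Gamma$.

Our main tail condition is the following.

(1.4) $p_0$ is positive and continuous, and $-\log p_0(x)\sim\psi(|x|)$ as $|x|\to\infty$, where $\psi>0$ is nondecreasing and regularly varying with index $b\in(0,2)$.

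Under (1.4) we write
$$s_n=k_n\,\psi(k_n\sqrt n).$$

**THEOREM 2.** *In the normal location model, let* $\Gamma^{(n)}$ *fulfill* (1.2).

(a) *If* $P_0(e^{ax^2})<\infty$ *for some* $a>0$, *then* $k_n\to\infty$ *implies* (1.3).

(b) *Under* (1.4), *property* (1.3) *holds if and only if* $\liminf s_n/n>0$.

(c) *Suppose that, for some* $a,a'>0$, $P_0(|x|^a)<\infty$ *and* $p_0(x)\ge x^{-a'}$ *for all large* $x$. *Then* (1.3) *holds if and only if* $\liminf (k_n\log n)/n>0$.

Below the threshold in (b) we can determine the exponent. Let
$$D(\Gamma)=P_0\big(\log[p_{\Gamma_0}/p_\Gamma]\big),\qquad D_j=\min_{\mathscr G_j}D,\qquad \mathscr M_j=\{\Gamma\in\mathscr G_j:D(\Gamma)=D_j\}.$$
Under (1.4), the sets $\mathscr M_1,\mathscr M_2,\dots$ are disjoint and do not contain $\Gamma_0$ (Lemma 5). Define
$$\lambda_j=\max_{i>j}\frac{D_j-D_i}{i-j},\qquad
\lambda(\Gamma)=\begin{cases}0,&\Gamma=\Gamma_0,\\ \lambda_j,&\Gamma\in\mathscr M_j,\ j\ge1,\\ \infty,&\text{otherwise.}\end{cases}$$
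Finally, put
$$v_m=2m-1+\sqrt{m(m-1)},\qquad Z_b=\sum_{m=1}^\infty\big(\sqrt m-\sqrt{m-1}\big)\,v_m^{-1/b}.$$
The series converges because $b<2$.

**THEOREM 3.** *In the normal location model, assume* (1.2), (1.4), $k_n\to\infty$ *and* $s_n/n\to0$. *Put*
$$I(\Gamma)=\frac{\lambda(\Gamma)^{b/2}}{(1+b)\,Z_b^{\,b}}.$$
*Then, for closed* $F\subset\mathscr G$ *and open* $U\subset\mathscr G$,
$$\limsup s_n^{-1}\log P_0^n\{\Gamma^{(n)}\in F\}\le-\inf_F I,\qquad
\liminf s_n^{-1}\log P_0^n\{\Gamma^{(n)}\in U\}\ge-\inf_U I .$$

**REMARK 1.** Let $p_0=p_{\Gamma_0}$, where $\Gamma_0$ has density proportional to $\exp(-|\eta|^b)$, $0<b<2$. For $0<\varepsilon<1$,
$$\varphi(1)\,\Gamma_0[x,x+1]\le p_0(x)\le\Gamma_0\{|\eta|\ge(1-\varepsilon)|x|\}+\varphi(\varepsilon x),$$
so (1.4) holds with $\psi(x)=x^b$. Hence (1.3) holds exactly when $k_n$ is at least of order $n^{(2-b)/(2+2b)}$.

For the Laplace distribution the threshold is $n^{1/4}$. Below it, for $k_n\to\infty$, the estimator falls into a small neighborhood of $\mathscr M_j$ with probability
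$$\exp\Big[-(1+o(1))\,k_n^2\sqrt{n\lambda_j}\,\big/\,(2Z_1)\Big],\qquad Z_1\approx1.33.$$

**REMARK 2.** The rate has a simple interpretation. If the main body of the sample is fitted by $j$ atoms, further atoms would improve its log-likelihood by at most about $n\lambda_j$ each. A remote group of $m$ observations can retain an atom against this competition if it has an interval of length $2\sqrt{n\lambda_j/m}$ to itself. Larger groups can thus be packed closer to the origin, but they require more outliers. The constant $Z_b$ comes from the least expensive arrangement of $k_n-j$ such groups.

**REMARK 3.** Consistency of the unrestricted estimator goes back to Kiefer and Wolfowitz (1956). Leroux (1992) treats estimators with a restricted number of components under an integrability condition. [See Chen (2017) for a survey.] Since the unrestricted maximum is attained with at most $n$ atoms [Lindsay (1983)], Pfanzagl's theorem covers the case $k_n\ge n$.

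The exponential inequalities of Wong and Shen (1995) allow nonconvex sieves. Besides entropy conditions, they need a density $q$ in the sieve with $P_0((p_0/q)^\alpha)<\infty$ for some $\alpha>0$. Theorem 2(a) is of this familiar kind. In cases (b) and (c), no finite normal mixture $q$ has that property.

The number of atoms has also been studied from other viewpoints. Polyanskiy and Wu (2020) show that the unrestricted estimator typically has $O(\log n)$ atoms for sub-Gaussian normal mixtures. Ma, Wu and Yang (2024) study how many atoms are needed to approximate a normal mixture. That outliers can capture components is known from the breakdown analysis of Hennig (2004) and, for $k$-means, from Blanchard, Jaffe and Zhivotovskiy (2025). We know of no earlier determination of the growth needed for (1.3), or of the exponent when (1.3) fails.

We do not treat nuisance parameters, and we do not determine the exponent when $\liminf s_n/n>0$.

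## 2. Proofs.

Put $\ell_K^*=\max_{\mathscr G_K}\ell$. The proofs are organized around the marginal value of an atom,
$$\Pi_n=n^{-1}\sup_{K>k_n}(\ell_K^*-\ell_{K-1}^*).$$
By (1.2), for $J\ge0$,
$$\ell(\Gamma')-\ell(\Gamma^{(n)})\le Jn\Pi_n-\log\gamma\qquad\text{for all }\Gamma'\in\mathscr G_{k_n+J}. \tag{2.1}$$
We often write $k$ for $k_n$. The unit mass at $\eta$ is $\delta_\eta$.

The first lemma is Pfanzagl's argument, stopped before the convexity of the sieve is used.

**LEMMA 1.** *Assume* (1.1), *and let* $V$ *be an open neighborhood of* $\Gamma_0$. *There are* $J\in\mathbb N$ *and* $\varepsilon>0$ *such that, outside an event of exponentially small probability, every* $\Gamma\notin V$ *admits* $\Gamma_1\in\mathscr G_J$ *with* $\ell(\tfrac12\Gamma+\tfrac12\Gamma_1)\ge\ell(\Gamma)+\varepsilon n$.

**PROOF.** Let $\Gamma^*\ne\Gamma_0$. By (1.1) and the strict concavity of $t\to2t/(1+t)$,
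$$P_0\big(2p_{\Gamma^*}/(p_{\Gamma^*}+p_{\Gamma_0})\big)<1.$$
Finitely supported measures are dense in $\mathscr G$. By dominated convergence there are a finitely supported $\Gamma_1\neq0$, a neighborhood $W$ of $\Gamma^*$ and $\varepsilon>0$ such that
$$f=\sup_{\Gamma\in W}\frac{2p_\Gamma}{p_\Gamma+p_{\Gamma_1}}$$
satisfies $P_0(f)\le e^{-2\varepsilon}$. By Markov's inequality, $\prod f(x_\nu)\le e^{-\varepsilon n}$ except with probability at most $e^{-\varepsilon n}$. This proves the assertion for $\Gamma\in W$. Finitely many such $W$ cover $\mathscr G-V$. □

Lemmas 2–5 refer to the normal location model.

**LEMMA 2.** *Suppose the support of* $\Gamma_0$ *has at least three points. There are a neighborhood* $V$ *of* $\Gamma_0$ *and a constant* $A$ *such that* $\Gamma^{(n)}\notin V$ *whenever the sample contains* $k_n+1$ *points with mutual distances at least* $A\sqrt n$.

**PROOF.** Let $V$ consist of the measures with at least three support points in $(-S,S)$. For large $S$ this is a neighborhood of $\Gamma_0$.

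Suppose $\Gamma^{(n)}$ has atoms $\eta_1<\eta_2<\eta_3$ in $(-S,S)$. For all $x$,
$$\varphi(x-\eta_2)\le e^{S^2/2}\big[\varphi(x-\eta_1)+\varphi(x-\eta_3)\big].$$
One of the $k+1$ separated observations, say $x^*$, is at distance at least $A\sqrt n/2$ from every atom. Delete the atom $\eta_2$, add $\delta_{\eta_1}+\delta_{\eta_3}+\delta_{x^*}$, and divide by 4. The resulting measure is in $\mathscr G_k$, and its log-likelihood exceeds $\ell(\Gamma^{(n)})$ by at least $n(A^2/8-S^2/2-\log4)$. For large $A$ this contradicts (1.2). □

**LEMMA 3.** *Fix* $\lambda>0$, *let* $\lambda n\ge\log2$, *and suppose* $K\ge2$ *and* $\ell_K^*-\ell_{K-1}^*>\lambda n$. *Let* $\Gamma=\sum_{i=1}^Kw_i\delta_{c_i}$, $c_1<\dots<c_K$, *attain* $\ell_K^*$. *Put*
$$r_{\nu i}=\frac{w_i\varphi(x_\nu-c_i)}{p_\Gamma(x_\nu)},\qquad m_i=\sum_\nu r_{\nu i},\qquad \rho_i=\sqrt{\lambda n/m_i}.$$
*Call* $c_i$ *regular if* $|c_i|>8+2/\sqrt\lambda$ *and another atom lies strictly between* $0$ *and* $c_i$. *In that case let* $c_i'$ *be the neighbor of* $c_i$ *on the side of* $0$.

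(i) *The intervals* $(c_i-\rho_i,c_i+\rho_i)$ *are disjoint, and* $\frac12\le m_i\le n$. *In particular, the number of nonregular atoms is bounded in terms of* $\lambda$, *and* $\rho_i\le|c_i|$ *for regular atoms.*

(ii) *If* $c_i$ *is regular and* $y>0$, *then*
$$\sum_\nu r_{\nu i}\,1\{|x_\nu|\le\tfrac12|c_i+c_i'|-y\}\le m_ie^{-2y\sqrt\lambda}. \tag{2.2}$$
*In particular,*
$$\sum_\nu r_{\nu i}\,1\{|x_\nu|\ge|c_i|/4\}\ge m_i/2. \tag{2.3}$$

(iii) *For fixed* $\bar m$, *every* $m_i\le\bar m$ *is within* $o(1)$ *of a positive integer as* $n\to\infty$, *uniformly in the sample,* $K$ *and* $i$.

**PROOF.** The maximizer is a probability measure with exactly $K$ atoms. The first-order conditions, and the second-order condition in $c_i$, are
$$m_i=nw_i,\qquad\sum_\nu r_{\nu i}(x_\nu-c_i)=0,\qquad\sum_\nu r_{\nu i}(1-r_{\nu i})(x_\nu-c_i)^2\le m_i. \tag{2.4}$$

(i) Move each $c_i$ to some $\tilde c_i$, keeping the weights. Jensen's inequality, applied as in the EM algorithm, and (2.4) show that $\ell$ decreases by at most $\frac12\sum m_i(c_i-\tilde c_i)^2$. In particular, merging $c_i$ and $c_l$ at their weighted mean costs at most $m_im_l(c_i-c_l)^2/[2(m_i+m_l)]$. The cost must exceed $\lambda n$, so
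$$(c_i-c_l)^2\ge2\lambda n(m_i^{-1}+m_l^{-1})\ge(\rho_i+\rho_l)^2.$$
Deleting $c_i$ multiplies the likelihood by $\prod_\nu(1-r_{\nu i})\ge1-m_i$. Hence $m_i\ge1-e^{-\lambda n}\ge\frac12$. Since $m_i\le n$, the atoms are at least $2\sqrt\lambda$ apart, which bounds the number of nonregular atoms.

(ii) By symmetry, let $c_i>0$. By (2.4),
$$\frac{r_{\nu i}}{m_i}=\frac{r_{\nu,i-1}}{m_{i-1}}\exp\Big[(c_i-c_{i-1})\big(x_\nu-\tfrac12(c_i+c_{i-1})\big)\Big].$$
Summation over the relevant $\nu$ gives (2.2). The choice $y=c_i/4$ gives (2.3).

(iii) If $|x_\nu-c_i|\le\rho_i/4$, all other atoms are at distance at least $3\rho_i/4$ from $x_\nu$. Since $w_i\ge1/(2n)$, this gives $1-r_{\nu i}\le2ne^{-\rho_i^2/4}$. For the remaining $\nu$ we use the last relation in (2.4). Altogether,
$$\operatorname{dist}(m_i,\mathbb Z)\le2\sum_\nu r_{\nu i}(1-r_{\nu i})\le4n^2e^{-\rho_i^2/4}+32\,\bar m/\rho_i^2 .$$
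The assertion follows from $\rho_i^2\ge\lambda n/\bar m$ and $m_i\ge\frac12$. □

**LEMMA 4.** *Assume* (1.4), $k_n\to\infty$ *and* $s_n/n\to0$. *For every* $\lambda>0$,
$$\limsup s_n^{-1}\log P_0^n\{\Pi_n>\lambda\}\le-\frac{\lambda^{b/2}}{(1+b)Z_b^{\,b}}.$$
*The same holds along any subsequence on which the assumptions hold.*

**PROOF.** (i) For $t>0$ let $g(t)=\max_{m=0,1,2,\dots}(\sqrt m-tm^{3/2})$. The function $g$ is nonnegative and nonincreasing, vanishes for $t\ge1$, and satisfies
$$1\le tm+g(t)m^{-1/2}\qquad\text{for all }m\in\mathbb N. \tag{2.5}$$
We have
$$m^{3/2}-(m-1)^{3/2}=\big(\sqrt m-\sqrt{m-1}\big)v_m, \tag{2.6}$$
and $v_m$ is increasing. Hence $g(t)=\sum_m(\sqrt m-\sqrt{m-1})(1-tv_m)^+$, and
$$\int_0^1g(u^b)\,du=\frac b{1+b}Z_b. \tag{2.7}$$

Put $R=k\sqrt{\lambda n}/Z_b$. Fix $\beta\in(b,2)$ and $\varepsilon\in(0,\frac19)$. With $\kappa\in(0,1)$ to be chosen below, define
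$$\tau(x)=\min\{x^4/n,\ \varepsilon|x/R|^\beta,\ \varepsilon\},\qquad t(x)=\min\{|x/R|^b,1\}\,1\{|x|\ge\kappa R/2\}.$$
Both functions are nondecreasing in $|x|$.

Suppose $\Pi_n>\lambda$. Then Lemma 3 applies with some $K>k$. We count the regular atoms in two ranges. All estimates are uniform in the sample and hold for large $n$.

(ii) *Regular atoms with* $|c_i|\le\kappa R$. Use $1\le a+a^{-1/2}$ with $a=m_i\tau(c_i/4)/2$. By (2.3) and $\rho_i\le|c_i|$,
$$1\le\sum_\nu r_{\nu i}\tau(x_\nu)+\Big(\frac2{\lambda n}\Big)^{1/2}\int_{|c_i|}^{|c_i|+\rho_i}\tau(y/8)^{-1/2}\,dy. \tag{2.8}$$
For atoms of the same sign the ranges of integration are disjoint. The last terms in (2.8) therefore sum to at most
$$16\Big(\frac2{\lambda n}\Big)^{1/2}\int_1^{\kappa R}\Big[\frac{\sqrt n}{y^2}+\varepsilon^{-1/2}\Big(\frac Ry\Big)^{\beta/2}\Big]dy .$$
Since $\beta<2$, we can fix $\kappa$ so small that this is at most $\varepsilon k+O(1)$.

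(iii) *Regular atoms with* $|c_i|>\kappa R$. Discard those for which both $|c_i'|\le2R$ and $|c_i-c_i'|>\varepsilon\kappa R$. There are $O(1)$ of them. For the others, with $y=\varepsilon\kappa R/2$,
$$\tfrac12|c_i+c_i'|-y\ge\min\{R,(1-\varepsilon)|c_i|\}.$$
Hence (2.2) gives
$$\sum_\nu r_{\nu i}t(x_\nu)\ge(1-\varepsilon)^3m_it(c_i). \tag{2.9}$$
Moreover,
$$1-\varepsilon\le t(c_i)m_i+g(t(c_i))\,m_i^{-1/2}. \tag{2.10}$$
This is trivial if $m_i\ge\kappa^{-b}$. Otherwise it follows from (2.5) and Lemma 3(iii).

Shift the intervals $(c_i-\rho_i,c_i+\rho_i)$ toward $0$ by $\sqrt{2\lambda n}$. Since $\rho_i\le\sqrt{2\lambda n}=o(R)$, they remain disjoint, and the $i$th one now lies between $0$ and $c_i$. By the monotonicity of $g$ and (2.7),
$$\sum_i\frac{g(t(c_i))}{\sqrt{m_i}}=\frac1{2\sqrt{\lambda n}}\sum_i2\rho_i\,g(t(c_i))\le\frac R{\sqrt{\lambda n}}\int_0^1g(u^b)\,du=\frac{bk}{1+b}. \tag{2.11}$$

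(iv) Add (2.8) and (2.10) over the atoms concerned, of which there are at least $k-O(1)$. Use (2.9), (2.11) and $\sum_ir_{\nu i}=1$. With $h=\tau+t$, we find that $\Pi_n>\lambda$ implies
$$\sum_\nu h(x_\nu)\ge(1-\varepsilon)^3\Big(\frac1{1+b}-3\varepsilon\Big)k. \tag{2.12}$$

We now use the monotonicity of $\psi$, the uniform convergence theorem and Potter's bound [Bingham, Goldie and Teugels (1987), Theorems 1.5.2 and 1.5.6]. They give $x_0$ such that, for large $n$ and $|x|\ge x_0$,
$$\psi(R)\tau(x)\le2\varepsilon\,\psi(|x|),\qquad\psi(R)t(x)\le(1+\varepsilon)\psi(|x|).$$
Also $h(x)\le2x^4/n$ for all $x$, and $\psi(R)=o(n)$. Thus $f=(1-4\varepsilon)\psi(R)h$ satisfies $f(x)\le1+(1-\varepsilon)\psi(|x|)$ everywhere. From $e^f\le1+fe^f$,
$$P_0(e^f)\le1+\frac{2\psi(R)}n\,P_0\big(x^4e^{1+(1-\varepsilon)\psi(|x|)}\big).$$
The last expectation is finite by (1.4). Hence $n\log P_0(e^f)=O(\psi(R))=o(s_n)$.

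By Markov's inequality, the logarithm of the probability of (2.12) is at most
$$-(1-4\varepsilon)(1-\varepsilon)^3\Big(\frac1{1+b}-3\varepsilon\Big)k\psi(R)+o(s_n).$$
Since $k\psi(R)\sim(\sqrt\lambda/Z_b)^bs_n$, the assertion follows as $\varepsilon\downarrow0$. □

For the monotonicity statement in the next lemma, compare Leroux (1992).

**LEMMA 5.** *In cases* (b) *and* (c) *of Theorem* 2, $\Gamma_0$ *has unbounded support. Under* (1.4), $D_j$ *decreases strictly to* $0$, *and* $\mathscr M_j$ *is a nonempty compact set of probability measures with exactly* $j$ *atoms. Every neighborhood of* $\Gamma_0$ *then contains all but finitely many* $\mathscr M_j$.

**PROOF.** Condition (1.1) with $\Gamma=\delta_\eta$ gives
$$\varphi(1)P_0[\eta,\eta+1]\le\max_{[\eta,\eta+1]}p_{\Gamma_0}.$$
If $\Gamma_0$ had bounded support, the right side would be $\exp(-\eta^2/2+O(\eta))$ as $\eta\to\infty$. This contradicts the tail assumptions.

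Assume (1.4). The function $D$ is lower semicontinuous by Fatou's lemma, finite at $\delta_0$, and zero only at $\Gamma_0$. So $\mathscr M_j$ is nonempty and compact, and $0<D_j<\infty$. Members of $\mathscr M_j$ have mass 1, since otherwise normalization would decrease $D$.

Take finitely supported $\Gamma_l\to\Gamma_0$ and $u\in(0,1)$. By dominated convergence,
$$\lim_lD\big((1-u)\Gamma_l+u\delta_0\big)\le-\log(1-u).$$
Hence $D_j\to0$. Together with lower semicontinuity and compactness, this gives the last assertion.

Suppose $D_{j+1}=D_j$, and let $\Gamma\in\mathscr M_j$. Then $\Gamma$ minimizes $D$ on the segment from $\Gamma$ to any $\delta_\eta$. Pfanzagl's Lemma gives $P_0(\varphi(\cdot-\eta)/p_\Gamma)\le1$ for all $\eta$. Integration with respect to $\Gamma_0$ and Jensen's inequality yield $D(\Gamma)\le0$, a contradiction. So $D_j$ is strictly decreasing, and members of $\mathscr M_j$ have exactly $j$ atoms. □

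**PROOF OF THEOREM 1.** (i) Suppose $k_n\ge cn$ for large $n$, where $c>0$. Given an open neighborhood $V$ of $\Gamma_0$, take $\varepsilon$ from Lemma 1. Choose $u\in(0,1)$ with $-\log(1-u)<\varepsilon$, and fix $\eta_0\in\mathrm H$.

Let $f_1,f_2,\dots$ be uniformly dense among the continuous functions on H that vanish at infinity. The sets
$$X_L=\Big\{x:\min_{l\le L}\|p(x,\cdot)-f_l\|_\infty\le\tfrac u2\,p(x,\eta_0)\Big\}$$
increase to $X$. Fix $L$ with $P_0(X-X_L)<c/4$. Except with exponentially small probability, at most $cn/2$ observations lie outside $X_L$. Assume that this is the case.

Let $\Gamma\in\mathscr G$ and $\tilde\Gamma=(1-u)\Gamma+u\delta_{\eta_0}$. By Carathéodory's theorem there is $\Gamma'\in\mathscr G$, with at most $L+cn/2+1$ atoms, which gives the same integrals as $\tilde\Gamma$ to $f_1,\dots,f_L$ and to every $p(x_\nu,\cdot)$ with $x_\nu\notin X_L$. For $x_\nu\in X_L$,
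$$p_{\Gamma'}(x_\nu)\ge p_{\tilde\Gamma}(x_\nu)-u\,p(x_\nu,\eta_0)=(1-u)p_\Gamma(x_\nu).$$
The inequality $p_{\Gamma'}\ge(1-u)p_\Gamma$ also holds at the other observations. For large $n$ we have $\Gamma'\in\mathscr G_{k_n}$, and therefore
$$\ell(\Gamma^{(n)})\ge\sup_{\mathscr G}\ell+n\log(1-u)+\log\gamma>\sup_{\mathscr G}\ell-\varepsilon n.$$
Lemma 1 now gives (1.3).

(ii) Suppose $\liminf k_n/n=0$. Choose $n_l\uparrow\infty$ with $k_{n_l}+1\le4^{-l}n_l$. Let $\Gamma_0=\sum_{l\ge1}2^{-l}U_l$, where $U_l$ is uniform on $[0,n_l^3]$, and let $p_0=p_{\Gamma_0}$.

For $n=n_l$, the number of observations from the $l$th component is binomial with mean at least $2^l(k_n+1)$. It is thus at least $k_n+1$ with probability tending to 1. The probability that two of these observations are within $A\sqrt n$ of each other is at most $2An^{5/2}/n^3$. By Lemma 2, $P_0^{n}\{\Gamma^{(n)}\notin V\}\to1$ along $n=n_l$, for some neighborhood $V$ of $\Gamma_0$. □

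**PROOF OF THEOREM 2.** (i) *Necessity in* (b) *and* (c). By Lemmas 2 and 5, for suitable $V$ and $A$,
$$P_0^n\{\Gamma^{(n)}\notin V\}\ge\prod_{l=1}^{k+1}P_0\big[\,l(A+1)\sqrt n,\ l(A+1)\sqrt n+1\,\big]\qquad\text{if }k<n.$$
For large $n$, the product is at least $\exp(-Cs_n)$ in case (b) and at least $\exp(-Ck\log n)$ in case (c). If the stated growth condition fails, this lower bound is $e^{-o(n)}$ along a subsequence.

(ii) *Reduction for sufficiency.* By Lemma 1 and (2.1), $P_0^n\{\Gamma^{(n)}\notin V,\ \Pi_n\le\varepsilon/(2J)\}$ is exponentially small. It remains to show that $P_0^n\{\Pi_n>\lambda\}$ is exponentially small for each $\lambda>0$.

(iii) *Case* (a). On $\{\Pi_n>\lambda\}$, Lemma 3 provides at least $k-O(1)$ regular atoms. Each has $m_ic_i^2\ge m_i\rho_i^2=\lambda n$. By (2.4) and Jensen's inequality,
$$\sum_\nu x_\nu^2\ge\sum_im_ic_i^2\ge(k-O(1))\lambda n.$$
Since $k\to\infty$, Markov's inequality for $\exp(a\sum x_\nu^2)$ gives the assertion.

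(iv) *Case* (b). Suppose $P_0^n\{\Pi_n>\lambda\}=e^{-\varepsilon_nn}$ with $\varepsilon_n\to0$ along a subsequence. Put
$$\sigma_n=n\max\{\varepsilon_n,\psi(\sqrt n)/n\}^{1/2}.$$
Along the subsequence, $\sigma_n=o(n)$, while $\varepsilon_nn$ and $\psi(\sqrt n)$ are both $o(\sigma_n)$.

Let $k_n'$ be the least integer with $k_n'\psi(k_n'\sqrt n)\ge\sigma_n$. By regular variation, $k_n'\to\infty$ and $k_n'\psi(k_n'\sqrt n)\sim\sigma_n$. Since $\liminf s_n/n>0$, eventually $k_n'\le k_n$. Replacing $k_n$ by $k_n'$ can then only increase $\Pi_n$. Lemma 4 gives $\liminf\varepsilon_nn/\sigma_n>0$, a contradiction.

(v) *Case* (c). On $\{\Pi_n>\lambda\}$, apply Lemma 3. The atoms in $[-n,n]$ satisfy $\sum\rho_i\le2n$ for large $n$. By Hölder's inequality their number is at most
$$\Big(\sum m_i\Big)^{1/3}\Big(\sum m_i^{-1/2}\Big)^{2/3}=O(n^{2/3})=o(k).$$
So at least $k/2$ regular atoms lie outside $[-n,n]$. By (2.3), at least $l=\lceil k/8\rceil$ observations satisfy $|x_\nu|\ge n/4$. With $q=P_0\{|x|\ge n/4\}=O(n^{-a})$, this has probability at most
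$$(enq/l)^l\le n^{-al/2}$$
for large $n$. This bound is exponentially small. □

**PROOF OF THEOREM 3.** Parts (i) and (ii) prove the upper bound, and parts (iii)–(vi) the lower bound.

(i) Let $\Gamma^*\ne\Gamma_0$ and $0<\lambda<\lambda(\Gamma^*)$. We shall find a neighborhood $W$ of $\Gamma^*$ such that
$$P_0^n\{\Gamma^{(n)}\in W,\ \Pi_n\le\lambda\}\ \text{ is exponentially small.} \tag{2.13}$$
Since $s_n=o(n)$ and closed subsets of $\mathscr G$ are compact, (2.13) and Lemma 4 imply the upper bound.

There are integers $i\ge j\ge0$, with $i\ge1$, such that $\Gamma^*$ has at least $j$ support points and
$$D(\Gamma^*)-D_i>(i-j)\lambda. \tag{2.14}$$
To see this, we distinguish four cases.

- If $\Gamma^*\in\mathscr M_j$, use the definition of $\lambda_j$.
- If $\Gamma^*\notin\mathscr M_j$ has exactly $j\ge1$ support points, take $i=j$.
- If $\Gamma^*$ has infinite support, take $i=j$ so large that $D_j<D(\Gamma^*)$.
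- If $\Gamma^*=0$, take $j=0$ and $i=1$.

Fix $\Gamma^\dagger\in\mathscr M_i$. Choose $S$ such that $(-S,S)$ contains the support of $\Gamma^\dagger$ and $j$ support points of $\Gamma^*$. Put $C=8(2\lambda+\log(8/\gamma))$. For $\varepsilon\in(0,\frac12)$, $T\ge2S$ and $\zeta>0$, define the bounded function
$$f(x)=\begin{cases}\log\dfrac{(1-\varepsilon)p_{\Gamma^\dagger}(x)}{p_{\Gamma^*}(x)+\zeta},&|x|\le T,\\[2mm] \log(\varepsilon/2),&|x|>T.\end{cases}$$
By (2.14), choosing first $\varepsilon$ small, then $T$ large, then $\zeta$ small, we obtain
$$P_0(f)>(i-j)\lambda+2SC/T. \tag{2.15}$$
Let $W$ consist of all $\Gamma$ that have at least $j$ support points in $(-S,S)$ and satisfy $p_\Gamma<p_{\Gamma^*}+\zeta$ on $[-T,T]$. This is a neighborhood of $\Gamma^*$, because vague convergence implies locally uniform convergence of the mixture densities.

(ii) Suppose $\Gamma=\Gamma^{(n)}\in W$ and $\Pi_n\le\lambda$. Write $\Gamma=\Gamma_{\rm in}+\Gamma_{\rm out}$, where $\Gamma_{\rm in}$ is the restriction to $(-S,S)$. We want to replace $\Gamma_{\rm in}$ by $\Gamma^\dagger$, and must control the effect on remote observations.

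Call $x_\nu$ *exposed* if $|x_\nu|>T$ and $p_{\Gamma_{\rm in}}(x_\nu)>p_{\Gamma_{\rm out}}(x_\nu)$. Let $\Sigma$ be the sum of $|x_\nu|$ over the exposed observations. At an exposed point $x$,
$$p_\Gamma(x)\le2\varphi(|x|-S),\qquad\varphi(|x|-T)\ge e^{T|x|/8}\varphi(|x|-S).$$
So $\frac12\Gamma+\frac14\delta_T+\frac14\delta_{-T}$ has log-likelihood at least $\ell(\Gamma)+T\Sigma/8-n\log8$. By (2.1), $\Sigma\le Cn/T$.

Now let $\Gamma'=(1-\varepsilon)\Gamma^\dagger+\varepsilon\Gamma_{\rm out}$, which belongs to $\mathscr G_{k+i-j}$. At observations that are not exposed, $\log(p_{\Gamma'}/p_\Gamma)\ge f$. At exposed ones, $p_{\Gamma^\dagger}(x)\ge\varphi(|x|+S)$ gives $\log(p_{\Gamma'}/p_\Gamma)\ge f-2S|x|$. By (2.1) again,
$$\sum_\nu f(x_\nu)\le n\big[(i-j)\lambda+2SC/T\big]-\log\gamma.$$
By (2.15) and Hoeffding's inequality, this has exponentially small probability. This proves (2.13).

(iii) By Lemma 5, $I$ is bounded away from zero outside every neighborhood of $\Gamma_0$. The upper bound therefore gives consistency, and hence the lower bound when $\Gamma_0\in U$. It remains to prove the lower bound with $I(\Gamma^*)$ in place of $\inf_UI$, for $\Gamma^*\in\mathscr M_j\cap U$.

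We first place the outliers. Fix $\lambda>\lambda_j$ and $0<z<Z_b$. Put $R=k\sqrt{\lambda n}/z$ and $u_m=v_m^{-1/b}$. Summation by parts and (2.6) give
$$\sum_m\sqrt m\,(u_m-u_{m+1})=\sum_mm^{3/2}(u_m^{1+b}-u_{m+1}^{1+b})=Z_b. \tag{2.16}$$
Choose $\bar m$ so that the sum $z'$ of the first $\bar m$ terms of the first series exceeds $z$.

For $m\le\bar m$, consider the two intervals forming $\{u_{m+1}R\le|x|\le u_mR\}$. Fill each with an arithmetic progression of *sites* of step $2\sqrt{\lambda n/m}$, staying at distance at least $\sqrt{\lambda n}$ from the endpoints. Give each such site $c$ the multiplicity $m_c=m$. Any two sites satisfy
$$(c-c')^2\ge2\lambda n(m_c^{-1}+m_{c'}^{-1}). \tag{2.17}$$
There are $kz'/z+O(1)$ sites. Keep exactly $k-j$ of them, and let $N$ be their total multiplicity. Since $N\le\bar mk$ and $k\psi(\sqrt n)\le s_n=o(n)$, we have $N\log n=o(n)$.

Let $E_n$ be the event that the first $N$ observations, in a prescribed order, put $m_c$ points into $[c,c+1]$ for each site $c$. By (1.4), uniformly in $c$,
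$$-\log P_0[c,c+1]\sim\psi(R)|c/R|^b.$$
A Riemann sum and (2.16) yield
$$\begin{aligned}-\log P_0^N(E_n)&\le(1+o(1))\frac{\psi(R)R}{\sqrt{\lambda n}}\sum_{m\le\bar m}m^{3/2}\,\frac{u_m^{1+b}-u_{m+1}^{1+b}}{1+b}\\&\le(1+o(1))\frac{\lambda^{b/2}Z_b}{(1+b)z^{1+b}}\,s_n .\end{aligned} \tag{2.18}$$
As $\lambda\downarrow\lambda_j$ and $z\uparrow Z_b$, the coefficient of $s_n$ tends to $I(\Gamma^*)$.

(iv) The other $n'=n-N$ observations form the *bulk*. Let $\ell'$ be their log-likelihood, and put $\ell''=\ell-\ell'$. Since $\mathscr M_j$ may have several elements, we tilt the bulk slightly toward $\Gamma^*$. Let $Q_n$ have density
$$(1-\varepsilon_n)p_0+\varepsilon_np_{\Gamma^*},\qquad\varepsilon_n=n^{-1/2}\log n.$$

By Lemma 5 there is $S$ such that all members of $\mathscr M_j$ have atoms in $(-S,S)$ and weights exceeding $1/S$. Let $\mathscr K$ be the set of probability measures $\sum_{i=1}^jw_i\delta_{\eta_i}$ with $|\eta_i|\le S$ and $w_i\ge1/S$. Let $B_n$ be the event that

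- all bulk observations lie in $[-\sqrt n,\sqrt n]$;
- their empirical distribution function is uniformly within $n^{-1/4}$ of the distribution function of $P_0$;
- $|\ell'(\Gamma)-n'Q_n(\log p_\Gamma)|\le\sqrt{n\log n}$ for all $\Gamma\in\mathscr K$.

Then $Q_n^{n'}(B_n)\to1$. For the first two conditions this follows from the bounded fourth moments of $Q_n$ and the Dvoretzky–Kiefer–Wolfowitz inequality. For the third, note that on $\mathscr K$ the function $\log p_\Gamma(x)$ is $O(1+x^2)$ and is Lipschitz in the parameters with constant $O(1+|x|)$. The expected supremum is therefore $O(\sqrt n)$, by the maximal inequality for such classes [van der Vaart (1998), Example 19.7 and Corollary 19.35].

By (1.4), $\chi=\int(p_{\Gamma^*}-p_0)^2/p_0$ is finite. The Cauchy–Schwarz inequality gives
$$P_0^{n'}(B_n)\ge Q_n^{n'}(B_n)^2(1+\chi\varepsilon_n^2)^{-n'}\ge e^{-O(\log^2n)}=e^{-o(s_n)}.$$
In view of (2.18), it suffices to show that $\Gamma^{(n)}\in U$ on $E_n\times B_n$ for all large $n$.

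Suppose not. Along a subsequence there are then samples in $E_n\times B_n$ for which $\Gamma^{(n)}\to\bar\Gamma\notin U$.

(v) Put $\Delta=u_{\bar m+1}R/2$, so that $\Delta/\sqrt n\to\infty$ and all sites satisfy $|c|\ge2\Delta$. Call the atoms of $\Gamma^{(n)}$ in $[-\Delta,\Delta]$ *inner*, and let $i_n$ be their number. We show that, along a further subsequence, $i_n=j$, and that $\bar\Gamma\in\mathscr M_j$.

Write $L_0=P_0(\log p_{\Gamma_0})$. Comparison with $(n'/n)\Gamma^*+n^{-1}\sum_cm_c\delta_c\in\mathscr G_k$ gives
$$\ell(\Gamma^{(n)})\ge\ell'(\Gamma^*)-O(N\log n)=n(L_0-D_j)-o(n). \tag{2.19}$$
The empirical measures of the bulk converge weakly to $P_0$. Also $p_{\Gamma^{(n)}}\le1$, and $p_{\Gamma^{(n)}}\to p_{\bar\Gamma}$ locally uniformly. Hence
$$\limsup n^{-1}\ell'(\Gamma^{(n)})\le L_0-D(\bar\Gamma). \tag{2.20}$$

Let $d(x)$ be the distance from $x$ to the support of $\Gamma^{(n)}$. Assign each site $c$ to a nearest atom, and put $e_c=m_cd(c)^2/2$. A site assigned to an inner atom has $e_c\ge\Delta^2/2\ge\lambda n$.

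If $q$ sites are assigned to any other atom, their $e_c$ sum to at least $(q-1)\lambda n$. Indeed, by (2.17) any two of them contribute at least $\lambda n$ together. Each one that is not the nearest on its side of the atom contributes at least $\lambda n$ by itself.

There are $k-j$ sites and at most $k-i_n$ atoms that are not inner. Therefore $\sum_ce_c\ge(i_n-j)^+\lambda n$.

Fix $\lambda'\in(\lambda_j,\lambda)$. For $x\in[c,c+1]$,
$$\log p_{\Gamma^{(n)}}(x)\le-\tfrac12d(x)^2\le-\tfrac12(\lambda'/\lambda)\,d(c)^2+O(1).$$
It follows that
$$\ell''(\Gamma^{(n)})\le-(i_n-j)^+\lambda'n+o(n). \tag{2.21}$$
By (2.19), (2.21) and $\ell'\le0$, the sequence $i_n$ is bounded. We may thus assume $i_n=i$ for all $n$, so that $\bar\Gamma\in\mathscr G_i$. Relations (2.19)–(2.21) give
$$D(\bar\Gamma)+(i-j)^+\lambda'\le D_j.$$
The case $i>j$ is excluded by $\lambda'>\lambda_j$, and $i<j$ by Lemma 5. Hence $i=j$ and $\bar\Gamma\in\mathscr M_j$.

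(vi) For large $n$, the inner part of $\Gamma^{(n)}$ is now $\omega_n\Gamma_n$, where $\omega_n\to1$, $\Gamma_n\in\mathscr K$ and $\Gamma_n\to\bar\Gamma\ne\Gamma^*$. Replace this part by $\omega_n\Gamma^*$, and call the resulting measure $\Gamma'\in\mathscr G_k$.

At a bulk point, the inner atoms contribute at least $\omega_n\varphi(\sqrt n+S)$ to $p_{\Gamma^{(n)}}$, and the other atoms at most $\varphi(\Delta-\sqrt n)$. At an outlier, the inner atoms contribute at most $\varphi(\Delta)$, whereas $p_{\Gamma^{(n)}}\ge\exp\ell(\Gamma^{(n)})\ge e^{-O(n)}$ by (2.19). Since $\Delta^2/n\to\infty$, in both cases the smaller contribution is a fraction at most $e^{-n}$ of the total. Therefore
$$\begin{aligned}\ell(\Gamma')-\ell(\Gamma^{(n)})&\ge\ell'(\Gamma^*)-\ell'(\Gamma_n)-o(1)\\&\ge n'Q_n\big(\log[p_{\Gamma^*}/p_{\Gamma_n}]\big)-2\sqrt{n\log n}-o(1).\end{aligned}$$

Since $\Gamma^*\in\mathscr M_j$ and $\Gamma_n\in\mathscr G_j$, we have $P_0(\log[p_{\Gamma^*}/p_{\Gamma_n}])\ge0$. Hence
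$$Q_n\big(\log[p_{\Gamma^*}/p_{\Gamma_n}]\big)\ge\varepsilon_n\int p_{\Gamma^*}\log[p_{\Gamma^*}/p_{\Gamma_n}]\,dx.$$
By Fatou's lemma and $\bar\Gamma\ne\Gamma^*$, the last integral has a positive lower limit. As $n'\varepsilon_n\sim\sqrt n\log n$, we obtain $\ell(\Gamma')-\ell(\Gamma^{(n)})\to\infty$. This contradicts (1.2). □
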